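# THE LIMITS OF PROLONGATION FOR SDP RELAXATIONS OF SPARSE POLYNOMIAL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campos and Parpas introduced operators that prolongate a point of a coarse semidefinite programming (SDP) relaxation to a finer one. Their estimates are useful if neighboring coarse blocks are close. We determine when this happens on the central path, and how much other operators can gain. For chain problems whose terms have leading forms with positive definite Gram matrices, the deciding quantity is the coarse duality gap $\Gamma$. If $\Gamma\ge1$ and the barrier parameter is at most one, then for most insertion points near the middle of the chain the prolongation error in the barrier metric is $O(\sqrt N e^{-c\Gamma})$, where $N$ is the order of the fine SDP. A quartic example shows that this rate is exact up to constants. Below a constant gap, all linear operators and all local nonlinear operators fail. We construct four quartic problems such that any such operator, given the entire central paths at all odd levels, misses the $\epsilon$-optimal set of one of them at an even level by $\Omega(\sqrt N\ln(1/\epsilon))$. For short-step methods started in this way and $\epsilon\le1/\ln N$, the best worst case number of fine iterations is therefore $\Theta(\sqrt N\ln(1/\epsilon))$. The original operators attain it.

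**Key words.** multigrid, semidefinite programming, sparse polynomial optimization, central path, lower bounds

**AMS subject classifications.** 65N55, 90C22, 90C26, 90C51, 90C60

## 1. Introduction.

Sparse SDP relaxations [5, 14] replace a polynomial optimization problem by a semidefinite program with many small blocks. When the problem comes from a one dimensional discretization, most blocks carry the same data, and shorter problems of the same form are cheaper to solve. It is natural to use them to start an interior point method (IPM) on the long problem. Campos and Parpas [2] developed this idea for

$$\min_{\mathbf x\in\mathbb R^n}F_n(\mathbf x)\triangleq\sum_{l=1}^{M}f_l(\mathbf x_l),\qquad \mathbf x_l=(x_l,\dots,x_{l+p-1}),\quad M=n-p+1. \tag{1}$$

Here $p\ge2$, the first $\nu$ and the last $\nu$ terms are fixed polynomials, and every other term equals a fixed polynomial $f_0$. We call $n$ the *level*.

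The operators in [2] cut the sequence of coarse blocks and insert averages of the two blocks next to the cut. The resulting residuals are bounded in terms of two numbers, $\epsilon_1$ and $\epsilon_2$, which measure how much the coarse point varies near the cut. These numbers can be checked after the coarse solve, but [2] does not prove that they are small. This leaves two questions. When must they be small? When they are not, would a better operator succeed?

We study both questions under a coercivity condition (Assumption 1), which requires neither exactness of the relaxation, nor uniqueness, nor strict complementarity. Let $N$ be the total order of the fine blocks, and let $\Gamma$ be the duality gap of the coarse central point that is prolongated. We prove the following.

1. For $\Gamma\ge1$ and barrier parameter $\mu\le1$, the numbers $\epsilon_1,\epsilon_2$ are $O(e^{-c\Gamma})$, and the distance to the fine central point is $O(\sqrt Ne^{-c\Gamma})$. Both bounds hold in mean square over the cuts in the middle third (Theorem 8). If the level at most doubles, stopping the coarse solve at a gap of order $\ln N$ leaves $O(\sqrt N\ln(\ln N/\epsilon))$ fine iterations (Corollary 9).

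2. For these operators the exponential rate is exact up to constants, already for a quartic problem with $p=2$ (Theorem 10).

3. No linear operator and no local nonlinear operator works below a constant gap. For each $q\ge2$ there are four quartic problems on which this holds at infinitely many levels $n$, even if the operator receives the exact central paths at all levels $m\not\equiv n\pmod q$ (Theorem 15).

4. After any such operator, short-step methods need $\Omega(\sqrt N\ln(1/\epsilon))$ iterations on one of these problems. From normalized and bounded starting blocks, methods that take steps of any length inside the neighborhood used in [2], without raising its parameter, need $\Omega(N^{1/4})$ iterations (Corollary 16).

Following the central path from $\mu=1$ takes $O(\sqrt N\ln(N/\epsilon))$ short steps. Thus prolongation can essentially remove $N$ from the logarithm, and within the class above it can do no more. The obstruction comes from the relaxation itself: truncating the moments hides information about the boundary from every interior block of the coarse solution.

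The closest earlier work is [2]. Prolongation between relaxation orders is studied in [1], and warm starts for perturbed problems of a fixed size in [3, 16]. We know of no earlier lower bound for prolongation between SDP relaxations. Exponential decay of sensitivity in graph-structured programs is proved in [12], with a rate that depends on the conditioning of the optimality system. That conditioning may degenerate as $\mu\to0$, and the dependence on $\mu$ is what we need.

Several of our tools are borrowed. Pairing primal and dual differences is classical in turnpike theory [7, 11], and the iteration in Lemma 7 is the hole-filling device [15]. That low degree moments cannot detect parity is the idea behind [4], and using the length of a path to defeat local algorithms is familiar from distributed computing [6]. Bounding the number of short steps by a Riemannian distance is due to Nesterov and Todd [8]. For iteration lower bounds in linear programming, see [13].

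Section 2 fixes notation, and section 3 compares central points at different levels. Section 4 determines the accuracy of the operators of [2]. Section 5 contains the lower bounds for general operators.

## 2. Notation and preliminaries.

We use the trace inner product and the Frobenius norm. For $A,B\succ0$, let $\lambda_j$ be the eigenvalues of $B^{-1}A$, and put

$$d(A,B)^2\triangleq\sum_j\ln^2\lambda_j,\qquad D(A,B)\triangleq\sum_j(\lambda_j+\lambda_j^{-1}-2)=\|A^{-1/2}(A-B)B^{-1/2}\|^2 .$$

The metric $d$ is the Riemannian distance of the barrier $-\ln\det$ [8]. Both $d^2$ and $D$ are additive over diagonal blocks, and both are unchanged by a common congruence or by inverting both arguments. Moreover $d^2\le D$, and $D$ is convex in each argument. For primal-dual pairs we write $\operatorname{dist}((S,X),(S',X'))^2=d(S,S')^2+d(X,X')^2$.

With $D=D(A,B)$, all vectors $v,v'$ satisfy

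$$|v^\top(A-B)v'|\le\sqrt D\,(v^\top Av)^{1/2}(v'^\top Bv')^{1/2}, \tag{2}$$

$$|v^\top(A-B)v'|\le(\sqrt D+D)\,(v^\top Bv)^{1/2}(v'^\top Bv')^{1/2}. \tag{3}$$

The first inequality follows from the norm formula for $D$, and the second from $(\lambda_j-1)^2\le D\lambda_j$. Since $e^{-d}B\preceq A\preceq e^dB$, bounded matrices of fixed order also satisfy

$$\|A-B\|\le C\,d(A,B)\le C\sqrt{D(A,B)}. \tag{4}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the fixed polynomials in (1) and on the relaxation order, but not on the levels, the cut, $\mu$, or $\epsilon$.

## 3. Sparse relaxations and their central paths.

Fix an order $w$ such that every $f_l$ has degree at most $2w$. We consider only levels with $M\ge2\nu+p+1$. Let $u(\xi)$ list the $g$ monomials of degree at most $w$ in $\xi=(\xi_1,\dots,\xi_p)$. Put $N=gM$, and write $\sigma_X(\xi)=u(\xi)^\top Xu(\xi)$.

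The primal relaxation minimizes $L(F_n)$ over linear functionals $L$, defined on the monomials of degree at most $2w$ in each $\mathbf x_l$, subject to

$$L(1)=1,\qquad S_l\triangleq L\big(u(\mathbf x_l)u(\mathbf x_l)^\top\big)\succeq0\quad(1\le l\le M).$$

Matrices $X_l\succeq0$ are dual feasible if $\sum_l\sigma_{X_l}(\mathbf x_l)-F_n$ is constant. These are problems (7) and (8) of [2]. The duality gap is $\sum_l\langle X_l,S_l\rangle$. A feasible $S$ is *$\epsilon$-optimal* if its objective value is within $\epsilon$ of the optimal one.

ASSUMPTION 1. *The homogeneous part of degree $2w$ of each $f_l$ has a positive definite Gram matrix in the monomials of degree $w$.*

This assumption is in force for the rest of the paper.

*Example 2.* The form $\sum_i\xi_i^4$ has such a Gram matrix. Put $1$ on the diagonal entries indexed by $\xi_i^2$, put $-\eta$ between $\xi_i^2$ and $\xi_j^2$, and put $2\eta$ on the diagonal entries indexed by $\xi_i\xi_j$, with $\eta>0$ small. Hence the Broyden tridiagonal problem of [2] satisfies Assumption 1 once its quartic terms are shared among the cliques.

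LEMMA 3. *There is a feasible pair $(S^\circ,X^\circ)$ whose blocks belong to a finite set of positive definite matrices that does not depend on the level.*

*Proof.* For $S^\circ$ take the moments of independent standard Gaussian variables. For $X^\circ$ it suffices to show that each term $f$, plus a constant, is interior to the cone of sums of squares, since interior points have positive definite Gram matrices.

Let $\hat f$ be the part of $f$ of degree $2w$. Suppose that a functional $\Lambda$ is nonnegative on squares and that $\Lambda(1+\hat f)=0$. Put $t_j=\max_{|\alpha|=j}\Lambda(\xi^{2\alpha})$. Then $t_0=t_w=0$, and the Cauchy–Schwarz inequality gives $t_j^2\le t_{j-1}t_{j+1}$ for $0<j<w$. Thus all $t_j$ vanish and $\Lambda=0$, so $1+\hat f$ is interior. So is $1+r^{-2w}f(r\xi)$ for large $r$, and hence so is $f+r^{2w}$. ∎

It follows that for every $\mu>0$ there is a unique feasible pair with $X_lS_l=\mu I$ for all $l$. This *central point* has gap $N\mu$, and its primal part is the unique minimizer of

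$$L(F_n)-\mu\sum_l\ln\det S_l. \tag{5}$$

Dual feasibility can be written locally. For a polynomial $V$ in $p-1$ variables, put $V^-=V(\xi_1,\dots,\xi_{p-1})$ and $V^+=V(\xi_2,\dots,\xi_p)$. If $X$ is feasible, then $\sum_{k<l}(f_k-\sigma_{X_k})(\mathbf x_k)$ equals a constant minus the same sum over $k\ge l$. It therefore involves only $x_l,\dots,x_{l+p-2}$. Let $V_l$ be this polynomial without its constant term. Then

$$\sigma_{X_l}=f_l+V_l^--V_{l+1}^++\text{const},\qquad V_1=V_{M+1}=0. \tag{6}$$

DEFINITION 4. *Two feasible pairs $(S,X)$ and $(S',X')$, possibly at different levels, are* aligned *on an interval $\mathcal I$ with shift $s$ if, for all $l\in\mathcal I$, block $l$ of the first and block $l+s$ of the second carry the same polynomial. The left (right) end of $\mathcal I$ is* closed *if it is the first (last) block of both problems. An interval $J\subseteq\mathcal I$ has* margin *$r$ if at least $r$ blocks of $\mathcal I$ lie beyond $J$ on each side that is not closed.*

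For aligned pairs write $Y_l=X_l-X'_{l+s}$ and $Z_l=S_l-S'_{l+s}$. Let $\partial J$ consist of the blocks of $\mathcal I\setminus J$ within distance $p-1$ of $J$.

LEMMA 5. *If $J$ has margin $p-1$, then*

$$\Big|\sum_{l\in J}\langle Y_l,Z_l\rangle\Big|\le C\Big(\sum_{l\in\partial J}\|Y_l\|\Big)\Big(\sum_{l\in\partial J}\|Z_l\|\Big).$$

*Proof.* Put $W_l=V_l-V'_{l+s}$, so that $\sigma_{Y_l}=W_l^--W_{l+1}^++\text{const}$. Let $\Lambda_l$ be the functional with moment matrix $Z_l$. It vanishes on constants, and $\Lambda_l(W^+)=\Lambda_{l+1}(W^-)$ for every $W$. For $J=[a,b]$ the sum therefore telescopes to $\Lambda_a(W_a^-)-\Lambda_b(W_{b+1}^+)$.

If $a=\min\mathcal I$, then that end is closed and $W_a=0$. Otherwise the first term equals $\Lambda_{a-1}(W_a^+)$. With $a'=\max\{a-p+1,\min\mathcal I\}$ we have

$$\sum_{l=a'}^{a-1}\sigma_{Y_l}(\mathbf x_l)=W_{a'}(x_{a'},\dots,x_{a'+p-2})-W_a(x_a,\dots,x_{a+p-2})+\text{const}.$$

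Either $W_{a'}=0$, or the two polynomials on the right have no common variable. In both cases the coefficients of $W_a$ are bounded by $C\sum_{l=a'}^{a-1}\|Y_l\|$. This bounds the first term, and the second is treated in the same way. ∎

LEMMA 6. *Central points with $\mu\le1$ satisfy $\|S_l\|+\|X_l\|\le C$ for all $l$.*

*Proof.* Align the central point with $(S^\circ,X^\circ)$ on $[1,M]$, where both ends are closed. Put $T_l=1+\|S_l\|+\|X_l\|$. Then $\|Y_l\|,\|Z_l\|\le CT_l$, and

$$-\langle Y_l,Z_l\rangle=\langle X_l^\circ,S_l\rangle+\langle X_l,S_l^\circ\rangle-g\mu-\langle X_l^\circ,S_l^\circ\rangle\ge cT_l-C.$$

Fix $k$, and let $E_j$ be the sum of $T_l$ over the blocks with $|l-k|\le j(p-1)$. Lemma 5 gives a constant $C_0$ with

$$E_j\le C_0(j+1)+C_0(E_{j+1}-E_j)^2\qquad(j\ge0).$$

Suppose that $E_0\ge C_0+4C_0^3$. If $E_j\ge E_0+2C_0j$, this inequality forces $E_{j+1}-E_j\ge2C_0$. By induction $E_j\to\infty$, which is impossible because there are finitely many blocks. Hence $T_k=E_0<C_0+4C_0^3$. ∎

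LEMMA 7. *Let two central points with the same $\mu\le1$ be aligned with shift $s$, and let $J$ have margin $r\ge p-1$. Then*

$$\sum_{l\in J}D(S_l,S'_{l+s})=\sum_{l\in J}D(X_l,X'_{l+s})\le C\mu^{-1}e^{-c\mu r}.$$

*Proof.* Since $X=\mu S^{-1}$ at both points, the two divergences have a common value $D_l$, and $\langle Y_l,Z_l\rangle=-\mu D_l$. By Lemma 6 and (4), both $\|Y_l\|$ and $\|Z_l\|$ are at most $C\min\{1,\sqrt{D_l}\}$.

Let $E_j$ be the sum of $D_l$ over the blocks of $\mathcal I$ within distance $j(p-1)$ of $J$. For $0\le j\le k\triangleq\lfloor r/(p-1)\rfloor-1$, Lemma 5 gives

$$\mu E_j\le C(E_{j+1}-E_j)\qquad\text{and}\qquad\mu E_j\le C.$$

Therefore $E_0\le(1+\mu/C)^{-k}E_k\le C\mu^{-1}e^{-c\mu r}$. ∎

## 4. Prolongation of central points.

Let the coarse level be $m$, with $M_c=m-p+1$ blocks, and let the fine level be $n=m+t$. From now on $N$ refers to the fine level. Given a cut $i$ and a weight $\omega\in[0,1]$, the operator $P_i$ inserts $t$ copies of $\omega S_{i-1}+(1-\omega)S_i$ between $S_{i-1}$ and $S_i$, and acts on $X$ in the same way. The choice $t=1$, $\omega=1/2$ gives (14) and (18) of [2], and $\omega=1-2^{-t}$ gives (29) of [2].

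As in [2], let $\epsilon_1(i)$ be the largest change in a coarse moment under a shift of all indices by $-1$, over the monomials whose first variable is one of $x_i,\dots,x_{i+p-1}$. Let $\epsilon_2(i)=\max_{i\le l<i+p}\|X_{l-1}-X_l\|$.

In this section $(S,X)$ and $(S',X')$ are the coarse and fine central points with the same $\mu$. We write $\Gamma=gM_c\mu$ for the coarse gap, and $H$ for the set of integers in $[M_c/3,2M_c/3]$.

### 4.1. An upper bound.

THEOREM 8. *Let $m$ be sufficiently large, $t\ge1$, $\mu\le1$, and $\Gamma\ge1$. Then*

$$\frac1{|H|}\sum_{i\in H}\big(\epsilon_1(i)^2+\epsilon_2(i)^2\big)\le Ce^{-c\Gamma},\qquad\frac1{|H|}\sum_{i\in H}\operatorname{dist}\big(P_i(S,X),(S',X')\big)^2\le CNe^{-c\Gamma}.$$

*Proof.* Every application of Lemma 7 below has margin at least $M_c/4$, and so gives the bound $\Delta\triangleq C\mu^{-1}e^{-c\Gamma}$. Since $\Gamma\ge1$, we have $\mu^{-1}\le gM_c\le C|H|$.

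Align the coarse point with itself, with shift one, on $[\nu+1,M_c-\nu-1]$. Take for $J$ the interval $H$ enlarged by $p$ blocks on each side. By (4), $\sum_{i\in H}(\epsilon_1(i)^2+\epsilon_2(i)^2)\le C\Delta$, which proves the first bound.

For the second bound we use $d^2\le D$ and split the fine blocks into three groups.

*Blocks to the left of the cut.* Align the coarse and fine points with shift $0$ on $[1,M_c-\nu]$. The left end is closed, so these blocks contribute at most $2\Delta$ for each $i\in H$.

*Blocks to the right of the inserted ones.* Use shift $t$ on $[\nu+1,M_c]$. The right end is closed, and the contribution is again at most $2\Delta$.

*Inserted blocks.* By convexity of $D$, their contribution is at most

$$2\sum_{s=0}^{t-1}\big(D(S_{i-1},S'_{i+s})+D(S_i,S'_{i+s})\big).$$

The two points are aligned on $[\nu+1,M_c-\nu]$ for each of the shifts $0,\dots,t$. The sum of this expression over $i\in H$ is therefore at most $4t\Delta$.

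The mean over $H$ is at most $4\Delta+4t\Delta/|H|\le CNe^{-c\Gamma}$. ∎

For $0<\gamma<1$, let $\mathcal N(\gamma,\tau)$ be the neighborhood used in [2, 9]. It consists of the positive definite pairs with $\sum_{l,j}(\lambda_j(X_lS_l)-\tau)^2\le\gamma^2\tau^2$. We call a method *short-step* if its consecutive primal iterates are at distance $d\le1$.

We use two known facts.

- For a suitable absolute $\gamma$, the method of Potra and Sheng, started at a feasible point of $\mathcal N(\gamma,\tau)$ with gap $N\tau$, reaches gap $\epsilon$ in $O(\sqrt N\ln(N\tau/\epsilon))$ iterations [9, Theorem 3.7].
- The barrier method, started at a feasible point whose Newton decrement for the parameter $\mu$ is at most $1/9$, reaches an $\epsilon$-optimal point in $O(\sqrt N\ln(N\mu/\epsilon))$ steps of local norm at most $1/4$ [10, section 2.4]. In particular, it is a short-step method.

COROLLARY 9. *There is a constant $C_1$ with the following property. Let $m$ be sufficiently large, $m<n\le2m+1$, and $\Gamma=C_1\ln N$. For every $i\in H$ and $0<\epsilon\le1$, either method above, started from $P_i(S,X)$ after one projection onto the linear constraints, reaches accuracy $\epsilon$ in $O(\sqrt N\ln(\ln N/\epsilon))$ iterations.*

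*Proof.* Write $(S^0,X^0)=P_i(S,X)$. By Theorem 8 its squared distance to $(S',X')$ is at most $CN^2e^{-c\Gamma}$, which is at most $N^{-2}$ for large $C_1$.

Project $S^0$ onto the primal affine space in the norm $Z\mapsto\|(S^0)^{-1/2}Z(S^0)^{-1/2}\|$, and project $X^0$ similarly. The affine spaces contain $S'$ and $X'$, so each projection moves by $O(1/N)$ in its norm. The resulting pair $(\hat S,\hat X)$ is thus feasible, positive definite, and within distance $O(1/N)$ of $(S',X')$.

The triangle inequality gives $d(\hat S,\mu\hat X^{-1})=O(1/N)$. Hence the pair lies in $\mathcal N(\gamma,\tau)$, where $N\tau=O(N\mu)=O(\ln N)$ is its gap. Its primal Newton decrement is at most $\|\hat S^{1/2}\hat X\hat S^{1/2}/\mu-I\|=O(1/N)$. ∎

### 4.2. The rate cannot be improved.

Let $\psi(\xi)=(3\xi-\xi^3)/2$. We will use the identity

$$\psi(\xi')-\psi(\xi)=\tfrac12(\xi-\xi')\big[(\xi^2-1)+(\xi\xi'-1)+(\xi'^2-1)\big]. \tag{7}$$

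Take $p=w=2$, $\nu=1$, and

$$F_n(\mathbf x)=-h\psi(x_1)+\sum_{l=1}^{n-1}\big[(x_l^2-1)^2+(x_{l+1}^2-1)^2+(x_l+x_{l+1})^2+(x_lx_{l+1}+1)^2\big]. \tag{8}$$

Assumption 1 holds. The constant in Lemma 6 is uniform in $h\in[0,1]$, because $X_1^\circ$ can be chosen affine in $h$.

THEOREM 10. *There are $h,\mu_0>0$ such that problem (8) has the following property. If $\mu\le\mu_0$, $\Gamma\ge1$, and $n\in\{m+1,2m,2m+1\}$, then for every $i\in H$ and every weight $\omega$,*

$$\epsilon_1(i)+\epsilon_2(i)\ge ce^{-C\Gamma},\qquad\operatorname{dist}\big(P_i(S,X),(S',X')\big)\ge c\sqrt N\,e^{-C\Gamma}.$$

*Proof.* We find a vector $s_l\in\mathbb R^2$ that alternates in sign along the chain and otherwise changes at relative rate $O(\mu)$. Steps 1–3 concern any level with $M\ge1/(6\mu)$ blocks. In these steps we substitute $x_l\to(-1)^{l-1}x_l$. This acts on the blocks by orthogonal congruences and turns the repeated term into

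$$\phi=(\xi^2-1)^2+(\xi'^2-1)^2+(\xi-\xi')^2+(\xi\xi'-1)^2.$$

*Step 1: a reference block.* Let $(\bar S,\bar X)$, with functional $\bar L$, be the central point of the single block problem with objective $\phi$. It is bounded, by the proof of Lemma 6. By uniqueness, $\bar L$ is invariant under exchanging $\xi,\xi'$ and under negating both. Its two marginals therefore agree, and $\bar L(\psi)=0$.

Write $\sigma_{\bar X}=\phi+\bar c$ and $u_\pm=u(\pm1,\pm1)$, with equal signs. Then $\bar c=u_\pm^\top\bar Xu_\pm\ge0$ and $\bar L(\phi)+\bar c=6\mu$. Consequently

$$\bar L(\phi)\le6\mu,\qquad u_\pm^\top\bar Xu_\pm\le6\mu. \tag{9}$$

*Step 2: local estimates.* Absorb the boundary term into (6) by setting $V_1=-h\psi$. Then $Y_l=X_l-\bar X$ satisfies $\sigma_{Y_l}=V_l(\xi)-V_{l+1}(\xi')+\text{const}$. Put $D_l=D(S_l,\bar S)$, and for $1\le l\le M+1$ define

$$a_l=L(\psi(x_l)),\quad b_l=\tfrac12\big(V_l(1)-V_l(-1)\big),\quad s_l=(a_l,b_l),\quad \Phi_l=L(V_l(x_l))-\bar L(V_l).$$

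Since $\langle Y_l,S_l-\bar S\rangle=-\mu D_l$, we have

$$\mu D_l=\Phi_{l+1}-\Phi_l. \tag{10}$$

We claim that for $l\le M$,

$$|s_l|+|s_{l+1}|\le C\sqrt{D_l},\qquad|s_{l+1}-s_l|\le C\mu(\sqrt{D_l}+D_l),\qquad|\Phi_l-a_lb_l|\le C\mu D_l. \tag{11}$$

The first bound follows from (4). In the second, the component $a$ is bounded by (7), (3), and (9). The component $b$ is bounded by (3) and (9), because $2(b_l-b_{l+1})=u_+^\top Y_lu_+-u_-^\top Y_lu_-$.

For the third bound, expand

$$V_l=b_l\psi+(\xi^2-1)(\beta_0+\beta_1\xi)+\beta_2(\xi^2-1)^2+\text{const}.$$

We have $\pm2(\beta_0\pm\beta_1)=V_l'(\pm1)=2(\partial_\xi u)^\top Y_lu_\pm$, with the derivative of $u$ taken at $(\pm1,\pm1)$. Hence $|\beta_0|+|\beta_1|\le C\sqrt{\mu D_l}$ by (2), (9), and Lemma 6. The same three facts give $|(L-\bar L)(\xi^j(\xi^2-1))|\le C\sqrt{\mu D_l}$ for $j=0,1$, where $L$ acts on block $l$. Finally, $|\beta_2|\le C\min\{1,\sqrt{D_l}\}$, and (3) gives $|(L-\bar L)((\xi^2-1)^2)|\le6\mu(\sqrt{D_l}+D_l)$. Multiplying the corresponding bounds proves (11).

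*Step 3: slow variation.* Summing (10) gives $\mu\sum_lD_l=ha_1\le Ch$. Consider any run of $\lceil1/(6\mu)\rceil$ consecutive blocks. Some block in it has $D_l\le Ch$. By (11) and the Cauchy–Schwarz inequality, $s$ varies by at most $C\sqrt h$ along the run. Thus $|s_l|\le C\sqrt h$ for every $l$.

Put $e_l=(\Phi_l-a_lb_l)/\mu$. Then $e_1=e_{M+1}=0$ and $|e_l|\le CD_l$. By (10) and (11),

$$D_l\le e_{l+1}-e_l+C(|s_l|+|s_{l+1}|)(\sqrt{D_l}+D_l).$$

Fix $h$ small enough that this implies

$$D_l\le2(e_{l+1}-e_l)+C(|s_l|^2+|s_{l+1}|^2).$$

Multiply by $\rho^{4|l-k|}$, where $0<\rho<1$, and sum over $l$. After summation by parts, the terms containing $e$ are at most $C(\rho^{-4}-1)\sum_l\rho^{4|l-k|}D_l$. We fix $\rho$ close enough to one to absorb them on the left. This gives

$$D_k\le C(s_k^*)^2,\qquad\text{where }s_k^*\triangleq\max_l\rho^{|l-k|}|s_l|.$$

In particular $D_k\le C$, so (11) yields $|s_{j+1}-s_j|\le C\mu s_j^*\le C\mu\rho^{-|j-k|}s_k^*$. Summing this geometric series between $k$ and $l$ gives $\rho^{|l-k|}|s_l|\le|s_k|+C\mu s_k^*$. For small $\mu_0$ we conclude that $s_k^*\le2|s_k|$, and hence

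$$|s_{k+1}-s_k|\le C\mu|s_k|\le\tfrac12|s_k|. \tag{12}$$

Since $|b_1|=h$, it follows that $|s_k|\ge he^{-C\mu k}$.

*Step 4: the error of the operator.* Return to the original variables. For a pair of blocks define the linear map

$$\chi(S_l,X_l)=\tfrac12\big(3[S_l]_{1,\xi}-[S_l]_{\xi,\xi^2},\ \sigma_{X_l}(1,0)-\sigma_{X_l}(-1,0)\big),$$

where rows and columns are indexed by monomials. At the coarse central point, $\chi(S_l,X_l)=(-1)^{l-1}s_l$. Therefore $\epsilon_1(i)+\epsilon_2(i)\ge c|s_{i-1}+s_i|\ge ce^{-C\Gamma}$.

Let $s'_l$ be the sequence of the fine central point, and let $\tilde s_l$ be $(-1)^{l-1}$ times the value of $\chi$ on block $l$ of $P_i(S,X)$. Choose $R=\lfloor c/\mu\rfloor$, with $c$ and then $\mu_0$ small. Then $4\le R\le M_c/4$, and (12) gives

$$|s_l-s_i|\le|s_i|/20,\qquad|s_l'-s_i'|\le|s_i'|/20\qquad(|l-i|\le R).$$

Suppose that the mean of $\tilde s_l-s'_l$ has norm at most $|s_i|/10$ on each of the windows $[i-R,i-1]$ and $[i,i+R-1]$. On the first window $\tilde s_l=s_l$, so $|s_i'-s_i|\le|s_i|/4$. The mean of $s'_l$ on the second window then has component at least $\frac{11}{16}|s_i|$ in the direction of $s_i$.

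On that window the inserted blocks cancel in pairs, and each has $|\tilde s_l|\le2|s_i|$. Other blocks occur there only if $t=1$, and then $\tilde s_l=-s_{l-1}$ has a negative component. So the mean of $\tilde s_l$ has component at most $2|s_i|/R\le|s_i|/2$, a contradiction.

Hence $\sum_l|\tilde s_l-s'_l|^2\ge R|s_i|^2/100$. Since $R\ge cN/\Gamma$, the second bound follows from (4). ∎

For (8), in the range of Theorem 10, the operators reach a bounded distance from the fine central point only if $\Gamma=\Omega(\ln N)$. The gap used in Corollary 9 therefore has the right order.

## 5. Lower bounds for general prolongation operators.

An operator designed for (8) could correct the alternating sign. We now give problems for which no such repair exists. Some restriction is necessary, since an arbitrary function of the data can simply solve the fine problem.

The *input* of an operator consists of the polynomials in (1) and the central points, for all $\mu>0$, at a given set of levels. The *left input* consists of the first $\nu$ polynomials and the first $\nu$ primal and dual blocks of each of these points. The *right input* is defined similarly. The output includes positive definite fine blocks $S_l^0$, which need not be feasible.

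DEFINITION 11. *An operator is* separable *if every entry of every $S_l^0$ is the sum of a function that ignores the left input and a function that ignores the right input.*

No regularity or computability is required of these functions.

*Example 12.* Every affine operator is separable, however dense, even if its coefficients depend arbitrarily on $f_0$ and on the interior coarse blocks. So is every operator in which no output block depends on both ends of the chain. We call the latter operators *local*. They include the nonlinear interpolation (31) of [2], made positive definite by adding a multiple of $I$. For large $n$ they also include this interpolation followed by $o(n)$ parallel sweeps of any rule that updates each block from its neighbors.

### 5.1. Boundary data that the coarse levels hide.

Fix $q\ge2$, and take $p=5q+1$ and $w=\nu=2$. Put

$$Q(\xi)=\sum_{j=1}^p(\xi_j^2-1)^2,\qquad f_0=Q+(\xi_1-\xi_p)^2+(\xi_1\xi_p-1)^2,$$

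and for $\kappa=\pm1$ put

$$B_\kappa=Q+(\xi_1-\xi_3\xi_{3+q})^2+(\xi_2-\xi_{3+2q}\xi_{3+3q})^2+(\xi_1\xi_2-\kappa\xi_{3+4q})^2+\sum_{j=0}^3(\xi_{4+jq}-1)^2.$$

The four problems are indexed by $(\kappa_1,\kappa_2)\in\{\pm1\}^2$ and have boundary terms

$$f_1=B_{\kappa_1}(x_1,\dots,x_p),\qquad f_2=f_{M-1}=Q,\qquad f_M=B_{\kappa_2}(x_n,\dots,x_{n-p+1}). \tag{13}$$

They satisfy Assumption 1 by Example 2.

Call $x_1,x_2,x_{n-1},x_n$ *auxiliary*. The other variables split into $5q$ *strands* according to their index modulo $5q$, and each residue class modulo $q$ consists of five strands. At a zero of $F_n$, each strand is constant and equal to $\pm1$. The left end requires the five strands of class $3$ to have product $\kappa_1$, and it sets four strands of class $4$ to one. The right end requires the strands of class $n-2$ to have product $\kappa_2$, and it sets four strands of class $n-3$ to one.

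LEMMA 13. *At a level $m\not\equiv6\pmod q$, and for every $\mu>0$, changing $\kappa_1$ changes only the first two primal and dual blocks of the central point. Changing $\kappa_2$ changes only the last two.*

*Proof.* We prove the first statement; the second follows by reversing the variables. Since $3\not\equiv4$ and $3\not\equiv m-3\pmod q$, neither end sets a strand of class $3$ to one.

Negate any two strands of class $3$. At an end whose product condition involves this class, multiply $\xi_1$ by the sign acquired by $\xi_3\xi_{3+q}$, and multiply $\xi_2$ by the sign acquired by $\xi_{3+2q}\xi_{3+3q}$. Every square in $F_m$ is unchanged, and so is (5). By uniqueness, the central functional $L$ is invariant under this substitution.

Let $K$ be the strand of $x_{3+4q}$. Consider a monomial of degree at most four that has no auxiliary variable and has odd degree in $K$. It omits one of the other four strands of class $3$. Negating that strand together with $K$ shows that its moment is zero.

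Define $\tilde L$ by negating the moments that contain $x_1$ or $x_2$ and have odd degree in $K$. This leaves the blocks $l\ge3$ unchanged. By the preceding paragraph, its effect on blocks $1$ and $2$ is exactly that of negating $K$. That substitution preserves positive definiteness and determinants, fixes $Q$, and exchanges $B_{\kappa_1}$ with $B_{-\kappa_1}$.

Thus $\tilde L$ has the same value of (5) for $(-\kappa_1,\kappa_2)$ as $L$ has for $(\kappa_1,\kappa_2)$. The argument also applies in the opposite direction, so the two minimum values agree and $\tilde L$ is central. The dual statement follows from $X_l=\mu S_l^{-1}$. ∎

At the remaining levels, both signs determine the solution along the whole chain.

LEMMA 14. *Let $n\equiv6\pmod q$. The relaxation is exact, with value zero. There are constants $a,C>0$, and for each $3\le l\le M-2$ a quadratic monomial $z_l$ in $\mathbf x_l$ that does not depend on the signs, such that every $\epsilon$-optimal $L$ with $\epsilon\le1$ satisfies*

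$$L\big((z_l-\kappa_1\kappa_2)^2\big)\le C\epsilon^a.$$

*Proof.* The right end now sets four strands of class $3$ to one; call the fifth $K_1$. The left end sets four strands of class $4\equiv n-2$ to one; call the fifth $K_2$. Setting $K_1=\kappa_1$, $K_2=\kappa_2$, and all other strands to one extends to a zero of $F_n$. Since each $f_l$ is a sum of squares, the relaxation has value zero. Let $z_l$ be the product of a variable of $K_1$ and a variable of $K_2$ in $\mathbf x_l$.

The values of $L$ on the squares in $F_n$ are nonnegative and sum to at most $\epsilon$. For distinct variables $x,x'$ in one clique, the Cauchy–Schwarz inequality gives $|L(x^2)-1|\le\sqrt\epsilon$ and $|L(x^2x'^2)-1|\le3\sqrt\epsilon$. Hence, for $z\in\{x,xx'\}$ and $s=\pm1$,

$$L((z-s)^2)\le2|L(z)-s|+3\sqrt\epsilon. \tag{14}$$

Say that $z$ is *pinned at $s$* if $|L(z)-s|\le C\epsilon^a$. We use the following two rules a bounded number of times, changing $a$ and $C$ at each use.

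First, if one variable of a strand is pinned, then all of them are. Indeed, (7) gives

$$|L(\psi(x_{l+5q}))-L(\psi(x_l))|\le C\,L(f_0(\mathbf x_l)),$$

so $L(\psi(x))$ varies by at most $C\epsilon$ along the entire strand. Also $|L(\psi(x)-x)|=\frac12|L(x(1-x^2))|\le\sqrt\epsilon$.

Second, if $x$ is pinned at $s$, then $|L(xx')-sL(x')|\le(2L((x-s)^2))^{1/2}$, which is bounded by (14). Therefore, if $F_n$ contains a square $(x''\pm xx')^2$ and two of its three variables are pinned, then the third is pinned at the value that makes the square vanish.

The terms $(\xi_{4+jq}-1)^2$ and the first rule pin eight strands at one. Three uses of the second rule at each end then pin a variable of $K_1$ at $\kappa_1$ and a variable of $K_2$ at $\kappa_2$. The first rule extends this to both strands. So $z_l$ is pinned at $\kappa_1\kappa_2$, and (14) completes the proof. ∎

THEOREM 15. *Fix $q\ge2$. There are $c,\epsilon_*>0$ with the following property. Let $n\equiv6\pmod q$, and let a separable operator receive the central paths at any set of levels $m\not\equiv n\pmod q$. Then for one of the four problems (13), its output at level $n$ satisfies*

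$$d(S^0,S)\ge c\sqrt N\ln(1/\epsilon)$$

*for every $0<\epsilon\le\epsilon_*$ and every $\epsilon$-optimal $S\succ0$.*

*Proof.* By Lemma 13 and separability, the entry $[S_l^0]_{1,z_l}$ is a function of $\kappa_1$ plus a function of $\kappa_2$. Its product with $\kappa=\kappa_1\kappa_2$ therefore sums to zero over the four problems. Hence, for one of the problems, at least a quarter of the blocks $3\le l\le M-2$ satisfy

$$\kappa\,[S_l^0]_{1,z_l}\le0. \tag{15}$$

Fix such a block, and let $v_\pm$ be the coefficient vectors of $1\pm\kappa z_l$. By (15), $v_+^\top S_l^0v_+\le v_-^\top S_l^0v_-$. By Lemma 14, $v_-^\top S_lv_-\le C\epsilon^a$. Since $v_++v_-$ represents the constant $2$, we also have $v_+^\top S_lv_+\ge1$ when $\epsilon_*$ is small.

The ratio of the extreme eigenvalues of $(S_l^0)^{-1}S_l$ is thus at least $1/(C\epsilon^a)$. For small $\epsilon_*$ this gives $d(S_l^0,S_l)\ge c\ln(1/\epsilon)$. Summing the squares over these blocks proves the theorem. ∎

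For $q=2$ the theorem applies to every even $n$, with all odd levels available. This covers the step from $n-1$ to $n$. For $n=2^k-2$ it covers the entire hierarchy $\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots$ of [2, Algorithm 1].

Multiplying (13) by a constant multiplies all gaps by that constant. So for every fixed $\Gamma_0$ there are four problems for which every such operator has worst case error $\Omega(\sqrt N)$ at all gaps up to $\Gamma_0$. By Theorem 8, the error of the original operators at most cuts in $H$ is $o(\sqrt N)$ as soon as $\Gamma\to\infty$ with $\mu\le1$.

### 5.2. Consequences for interior point methods.

COROLLARY 16. *For the operator and the problem in Theorem 15, the following hold.*

(a) *Every short-step method started at $S^0$ needs at least $c\sqrt N\ln(1/\epsilon)$ iterations to reach an $\epsilon$-optimal point, for $\epsilon\le\epsilon_*$. The intermediate iterates may be infeasible.*

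(b) *Suppose that $[S_l^0]_{1,1}=1$ and that the entries of $S_l^0$ are at most $b$, for all $l$. Let $(S^j,X^j)\in\mathcal N(\gamma,\tau_j)$ for $j=0,\dots,k$, with $\tau_j$ nonincreasing. Suppose that the midpoint of each step lies in $\mathcal N(\gamma,(\tau_j+\tau_{j+1})/2)$. If $S^k$ agrees entrywise with an optimal solution to within $1/(2b+2)$, then $k\ge c'N^{1/4}$, where $c'>0$ depends only on $q$, $b$, and $\gamma$.*

*Proof.* (a) This follows from Theorem 15 and the triangle inequality.

(b) For a block satisfying (15), let $v$ be the coefficient vector of $1+\kappa z_l/b$. Then $v^\top S_l^0v\le1+1/b$. By Lemma 14 this quadratic form equals $(1+1/b)^2$ at an optimal solution. Hence

$$v^\top S_l^kv\ge\Big(1+\frac1{2b}\Big)v^\top S_l^0v.$$

Let $\theta_{j,l}$ be the larger of $1$ and the largest eigenvalue of $T=(S_l^j)^{-1}S_l^{j+1}$. Summing over the blocks that satisfy (15), we get

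$$\sum_{j<k}\sum_l\ln\theta_{j,l}\ge cN\ln\big(1+1/(2b)\big). \tag{16}$$

Now fix a step $j$, and put $\bar\tau=(\tau_j+\tau_{j+1})/2$. Let $\gamma_l\le\gamma$ be the largest relative deviation of an eigenvalue of $X_lS_l$ from its target, over the two endpoints and the midpoint. Then $\sum_l\gamma_l^2\le3\gamma^2$. At both endpoints $X_l\succeq(1-\gamma_l)\tau S_l^{-1}$, and

$$\big(\tau_j(S_l^j)^{-1}+\tau_{j+1}(S_l^{j+1})^{-1}\big)(S_l^j+S_l^{j+1})=2\bar\tau I+\tau_jT+\tau_{j+1}T^{-1}.$$

Suppose that $\theta=\theta_{j,l}>1$. Since $\tau_{j+1}\le\tau_j$, the right side has an eigenvalue of at least $4\bar\tau+\bar\tau(\theta-1)^2/\theta$. The midpoint condition therefore gives

$$(1-\gamma_l)\Big(1+\frac{(\theta-1)^2}{4\theta}\Big)\le1+\gamma_l.$$

Thus $\ln^2\theta\le(\theta-1)^2/\theta\le8\gamma_l/(1-\gamma)$. By Hölder's inequality, $\sum_l\ln\theta_{j,l}\le C(1-\gamma)^{-1/2}M^{3/4}$. Comparing with (16) proves (b). ∎

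For $\epsilon\le1/\ln N$ we have $\ln(\ln N/\epsilon)\le2\ln(1/\epsilon)$, and the projection in Corollary 9 is itself a short step. So Corollaries 9 and 16(a) match up to a constant factor for large $N$. Part (b) shows that longer steps inside $\mathcal N(\gamma,\tau)$ cannot make the iteration count independent of the level. We do not claim that its exponent is sharp.

## 6. Conclusion.

Under Assumption 1, the accuracy of prolongation along the central path is governed by the total duality gap. The conditions of [2] hold automatically, with an error exponentially small in that gap, and the rate is exact for the operators of [2]. A gap of order $\ln N$ is therefore a safe point at which to leave the coarse level. Below a constant gap, no linear or local operator works on all problems, and for short-step methods with $\epsilon\le1/\ln N$ the original operators are optimal in this class.

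The results have three limitations. The upper bounds concern fixed polynomials satisfying Assumption 1, and their constants need not be uniform when coefficients depend on the mesh. Theorem 15 does not cover V- or W-cycles that alter the coarse objective. It also excludes coarse levels congruent to the fine level modulo $q$. We leave open whether a problem-dependent choice of coarse level can always overcome the constant gap barrier.

## REFERENCES

[1] J. S. Campos, R. Misener, and P. Parpas, *A multilevel analysis of the Lasserre hierarchy*, European J. Oper. Res., 277 (2019), pp. 32–41.

[2] J. S. Campos and P. Parpas, *A multigrid approach to SDP relaxations of sparse polynomial optimization problems*, SIAM J. Optim., 28 (2018), pp. 1–29.

[3] Y. Chen, P. Goulart, and C. Jones, *A warmstarting technique for general conic optimization in interior point methods*, preprint, arXiv:2512.00693, 2025.

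[4] D. Grigoriev, *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity*, Theoret. Comput. Sci., 259 (2001), pp. 613–622.

[5] J. B. Lasserre, *Convergent SDP-relaxations in polynomial optimization with sparsity*, SIAM J. Optim., 17 (2006), pp. 822–843.

[6] N. Linial, *Locality in distributed graph algorithms*, SIAM J. Comput., 21 (1992), pp. 193–201.

[7] L. W. McKenzie, *Turnpike theory*, Econometrica, 44 (1976), pp. 841–865.

[8] Yu. E. Nesterov and M. J. Todd, *On the Riemannian geometry defined by self-concordant barriers and interior-point methods*, Found. Comput. Math., 2 (2002), pp. 333–361.

[9] F. A. Potra and R. Sheng, *A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 1007–1028.

[10] J. Renegar, *A Mathematical View of Interior-Point Methods in Convex Optimization*, SIAM, Philadelphia, 2001.

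[11] R. T. Rockafellar, *Saddle points of Hamiltonian systems in convex problems of Lagrange*, J. Optim. Theory Appl., 12 (1973), pp. 367–390.

[12] S. Shin, M. Anitescu, and V. M. Zavala, *Exponential decay of sensitivity in graph-structured nonlinear programs*, SIAM J. Optim., 32 (2022), pp. 1156–1183.

[13] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.

[14] H. Waki, S. Kim, M. Kojima, and M. Muramatsu, *Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity*, SIAM J. Optim., 17 (2006), pp. 218–242.

[15] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math., 5 (1971), pp. 299–308.

[16] E. A. Yıldırım and S. J. Wright, *Warm-start strategies in interior-point methods for linear programming*, SIAM J. Optim., 12 (2002), pp. 782–810.
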